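# Asymptotically Exact Communication–Privacy Tradeoff in Distributed Learning from Gaussian Data Streams

Claude

*Autonomous unpublished manuscript*

***Abstract*—Privacy-preserving consensus hides the agents' individual updates, but it must reveal their sums. With tapped-delay-line regressors, each input sample enters many of these sums. This paper determines how accurately an honest-but-curious adversary can estimate the input signals from the entire history of sums, when $K$ agents release $L'$ of $L$ update entries per step and inject Gaussian noise of relative variance $\Delta>0$. For stationary Gaussian inputs with positive continuous spectra, we obtain the exact limit of the adversary's minimum mean squared error. The limit concerns many agents of finitely many classes, long filters ($L/K\to\infty$), long horizons, and any learning rule with vanishing excess error. It covers stochastic partial sharing, and balanced circular-shift sharing when $L'/K\to\infty$. For identical agents with white inputs, stochastic sharing, and vanishing side information, privacy is asymptotically perfect if and only if $L'/K\le 1+\Delta$. Beyond this point, the normalized error $\mathcal E$ satisfies $L'/K=2-\mathcal E+\Delta/\mathcal E$. Unequal agents with white inputs follow a reverse water-filling law, and temporal correlation lowers the perfect-privacy threshold by an explicit factor.**

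***Index Terms*—Cavity method, communication efficiency, distributed learning, partial sharing, privacy, secure aggregation.**

## I. Introduction

Agents that learn a common model from local data streams must limit both what they transmit and what their transmissions disclose. Noise injection [1] and state decomposition [2] protect the terms of a network average, and secure aggregation [3] reveals only the sum. Partial sharing [4], [5] saves resources by handling only some entries of each update.

Gogineni, Moradi, Venkategowda, and Werner [6] combined partial sharing with noise injection and state decomposition for distributed least mean square (LMS) learning. They identified the input signals as the sensitive data and measured privacy by the mean squared error (MSE) of an honest-but-curious (HBC) adversary. Their analysis concerns the intermediate estimates within one run of consensus. It leaves open how private the input signals remain after many runs. The two questions differ because a sample stays in the delay line for $L$ steps, and no consensus protocol can hide its own output [7].

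Existing results do not settle this question. Elkordy *et al.* [8] bound the information leaked by secure aggregation from above, for datasets of independent examples. Attacks that exploit repeated rounds [9] or time-series structure [10] demonstrate leakage without determining the optimal error. Sparsified Gaussian mechanisms have been studied under differential privacy [11], which does not determine the adversary's MSE.

This paper computes that MSE exactly in a large-system limit. The released sums are noisy entries, confined to a band, of a matrix whose rank is the number of agents. Kabashima *et al.* [12] predicted the optimal error of growing-rank matrix factorization by nonrigorous methods; see also the reexamination in [13]. For identical agents with white inputs, our fixed-point equations have the form of their state evolution. The closest rigorous results that we know treat fully observed matrices of fixed rank [14], slowly growing rank [15], or sublinear rank with rotational invariance [16]. The present problem has banded and possibly sparse observations, factors correlated in time, and feedback through the learning rule. Our analysis handles these features for every diverging rank that is negligible compared with the number of entries eligible for release at each step.

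The proof uses the pinning technique [17], [18], Gaussian approximation of random projections [19], [20], and resolvent identities [21]. Its main step is an induction that traps all quadratic forms of the posterior means between two deterministic bounds. A monotone replacement argument shows that the bounds converge to the same limit.

Section II formulates the problem, and Section III states the tradeoff. Section IV solves a static estimation problem, and Section V transfers the solution to the learning system. Section VI evaluates the formula, and Section VII concludes.

*Mathematical notation:* Bold symbols are vectors of length $L$. The Euclidean, operator, and Frobenius norms are $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$. We write $\langle M\rangle=\operatorname{trace}(M)/K$ and $\mathcal R=\{R:0\preceq R\preceq I_K\}$. The symbol $\int$ denotes the average over frequency. Relative entropy is $\mathrm{KL}$, and $\mathsf W_2$ is the quadratic Wasserstein distance. Constants $C$ do not depend on $K$ and may change between lines.

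## II. Background and Problem Formulation

### A. Partial Sharing with Noise Injection

There are $K$ honest agents. As in [6], agent $k$ observes
$$y_{k,n}=\mathbf x_{k,n}^{\mathrm T}\mathbf w^\star+\nu_{k,n},\qquad \mathbf x_{k,n}=[x_{k,n},\dots,x_{k,n-L+1}]^{\mathrm T},$$
for $n=1,\dots,T$, where $\mathbf w^\star$ is deterministic. Its error is $e_{k,n}=y_{k,n}-\mathbf x_{k,n}^{\mathrm T}\mathbf w_n$. At step $n$, the agents select a common public set $\mathcal S_n\subset\{0,\dots,L-1\}$ of size $L'$ and release
$$g_{n,j}=\sum_{k=1}^K\big(e_{k,n}x_{k,n-j}+\omega_{k,n,j}\big),\qquad j\in\mathcal S_n,\tag{1}$$
where the $\omega_{k,n,j}$ are independent $\mathcal N(0,\Delta)$ variables.

The adversary is a coalition of additional HBC agents. It can subtract its own contribution to each sum. Its data are independent of the honest agents' variables and are included in all conditioning.

The next estimate $\mathbf w_{n+1}$ may be any function of the selections and releases so far and of the coalition's data. The main example is $\mathbf w_{n+1}=\mathbf w_n+\mu\mathbf g_n$, with $\mathbf g_n$ zero outside $\mathcal S_n$. In that example the iterates determine (1). Hence no implementation that delivers the iterates can offer more privacy than we compute, and ideal secure summation attains it.

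Model (1) discards unshared entries, as partial-update LMS does [4]. In [6], partial sharing instead takes place inside the consensus loop. When that loop reaches the exact average, its output corresponds to $L'=L$ and $\Delta=0$. Proposition 1 treats this case.

### B. Assumptions

**A1:** There are finitely many fixed classes, and class $i$ contains $\pi_iK$ agents, with $\pi_i>0$. Its inputs are zero-mean stationary Gaussian processes with spectrum $\sigma_{x,i}^2f_i$, where $f_i$ is continuous and positive and $\int f_i=1$. Its observation noise is white Gaussian with variance $\sigma_{\nu,i}^2$. All inputs, noises, and selections are mutually independent. We set $P_i=\sigma_{x,i}^2\sigma_{\nu,i}^2>0$ and choose units so that $\sum_i\pi_iP_i=1$.

**A2:** Each $\mathcal S_n$ is a uniformly random $L'$-subset of a deterministic candidate set $\mathcal C_n$ of size $N$. The sets $\mathcal C_n$ are $L$-periodic and *balanced*: for every $t$, exactly $N$ integers $n$ satisfy $n-t\in\mathcal C_n$.

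**A3:** As $K\to\infty$,
$$\frac NK\to\infty,\qquad \frac TL\to\infty,\qquad \frac K{L'}\to\zeta\in[0,\infty),\qquad \frac{K\Delta}{L'}\to\delta\in(0,\infty).$$

**A4:** The excess error vanishes: $\frac1{KT}\sum_{k,n}\mathrm E(e_{k,n}-\nu_{k,n})^4\to0$.

Stochastic sharing is the case $N=L$. Circular shifting of any pattern by $\tau$ positions per step is a case with $N=L'$. It is balanced if $\gcd(\tau-1,L)=1$, because $(1-\tau)n$ then runs through all residues modulo $L$.

*Remark 1:* Under stochastic sharing, A4 holds for LMS projected onto a ball containing $\mathbf w^\star$, with $\mu=T^{-1/2}$ and $T$ sufficiently large. Indeed, $\tilde{\mathbf w}_n=\mathbf w^\star-\mathbf w_n$ satisfies
$$\mathrm E|\tilde{\mathbf w}_{n+1}|^2\le \mathrm E|\tilde{\mathbf w}_n|^2-\frac{2\mu L'}{L}\sum_k\mathrm E(e_{k,n}-\nu_{k,n})^2+\mu^2\mathrm E|\mathbf g_n|^2 .$$
With the other parameters fixed, summing shows that the time-averaged second moment is $O(T^{-1/2})$. The sixth moments are bounded, so the averaged fourth moment also tends to zero.

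### C. Privacy Metric

Changing the signs of $x_k$ and $\nu_k$ leaves (1) unchanged. Without side information, the MSE would therefore be maximal even if the adversary knew each signal up to sign. To remove this artifact, we give the adversary
$$Y_{k,t}=\sqrt{s_i}\,x_{k,t}/\sigma_{x,i}+\mathcal N(0,1),\qquad 1\le t\le T,$$
for each agent $k$ of class $i$. The added noises are independent, and $s_i>0$ may be arbitrarily small. The privacy of agent $k$ is
$$\mathcal E_k=\frac1{T\sigma_{x,i}^2}\sum_{t=1}^T\mathrm E\big(x_{k,t}-\mathrm E[x_{k,t}\mid\mathcal S,g,Y]\big)^2 .\tag{2}$$
This is the smallest error of any estimator that uses the whole history. The value $1$ is the error of guessing zero, and we call it perfect privacy.

## III. Communication–Privacy Tradeoff

Define $\varphi_i(t)=\int tf_i^2/(1+tf_i)$, and consider the system
$$q_i=\varphi_i\Big(s_i+\frac{P_ir_i}{\vartheta}\Big),\qquad r_i=\frac{P_iq_i}{\vartheta+P_iq_i},\qquad \vartheta=\delta+\zeta\sum_i\pi_iP_i(1-q_ir_i),\tag{3}$$
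with $q_i,r_i\in[0,1]$.

**Theorem 1:** Under A1–A4, and for fixed $s_i>0$, system (3) has a unique solution. For every agent $k$ of class $i$,
$$\lim_{K\to\infty}\mathcal E_k=1-q_i=\int\frac{f_i}{1+(s_i+P_ir_i/\vartheta)f_i}.$$

Thus, in terms of MSE, the entire history of releases is worth one observation of the input in white noise at signal-to-noise ratio $P_ir_i/\vartheta$. The limit is proved in Sections IV and V. We first study (3).

For a vector $q$ with entries in $[0,1]$, define $q'=\Phi_{\rm in}(q)$ by
$$q_i'=\varphi_i(s_i+P_iq_i/\vartheta),\qquad \vartheta=\delta+\zeta\sum_i\pi_iP_i(1-q_iq_i').\tag{4}$$
Define $\Phi_{\rm err}$ in the same way with $f_i\equiv1$ and $s_i=0$. System (3) says that $q=\Phi_{\rm in}(r)$ and $r=\Phi_{\rm err}(q)$.

**Lemma 1:** Both maps are well defined, continuous, and coordinatewise nondecreasing, and (3) has a unique solution. This remains true if $\int$ is an average over finitely many frequencies with $\int f_i=1$.

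*Proof:* Dividing the second equation of (4) by $\vartheta$ gives
$$1=\frac\delta\vartheta+\zeta\sum_i\pi_iP_i\Big[\frac{1-q_i}{\vartheta}+\int\frac{q_if_i}{\vartheta(1+s_if_i)+P_iq_if_i}\Big].$$
The right side decreases strictly from $\infty$ to $0$. There is thus one root, and it lies in $[\delta,\delta+\zeta]$. For fixed $\vartheta$, the product $q_iq_i'$ increases with $q_i$. Increasing $q$ therefore lowers the root and raises $q'$. Continuity follows from uniqueness and compactness.

For (3), fix a class, drop its index, and put $c=P/\vartheta$. The map
$$q\mapsto\varphi\big(s+c^2q/(1+cq)\big)\tag{5}$$
is increasing, concave, positive at zero, and less than one. It has one fixed point, where its slope is below one. Hence $q$ and $r$ are differentiable increasing functions of $c$.

Jensen's inequality, with weight $f$, gives $t\varphi'(t)\le\varphi(t)(1-\varphi(t))$. The logarithmic derivatives $\dot q=d\log q/d\log c$ and $\dot r=d\log r/d\log c$ therefore satisfy
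$$\dot q\le(1-q)(1+\dot r),\qquad \dot r=(1-r)(1+\dot q).$$
With $x=1/q-1$ and $y=1/r-1$, these relations yield
$$\dot q+\dot r\le\frac{x+y+4xy}{1+x+y}\le x+y\le\frac1{qr}-1 .$$
Thus $c(1-qr)$ is nondecreasing in $c$. The last equation of (3) reads
$$1=\frac\delta\vartheta+\zeta\sum_i\pi_i\,c_i(1-q_ir_i),\qquad c_i=P_i/\vartheta .\tag{6}$$
Its right side decreases strictly from $\infty$ to $0$, so it has exactly one root. ■

**Corollary 1:** As all $s_i\downarrow0$, the limits in Theorem 1 converge to values $\mathcal E_i^0$ with the following properties.

(a) All $\mathcal E_i^0$ equal one if and only if
$$\max_iP_i\Big(\int f_i^2\Big)^{1/2}\le\delta+\zeta=\lim\frac{K(1+\Delta)}{L'} .$$

(b) For white inputs, $\mathcal E_i^0=\min\{1,\vartheta/P_i\}$, where $\vartheta$ is the unique positive root of
$$\vartheta=\delta+\zeta\sum_i\pi_iP_i\,\mathcal E_i^0(2-\mathcal E_i^0).$$
For one class, with $L'/K\to\alpha$ and $\Delta$ fixed, this gives
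$$\mathcal E^0=\min\Big\{1,\ \frac{2-\alpha+\sqrt{(2-\alpha)^2+4\Delta}}2\Big\}.\tag{7}$$

(c) Fix $\zeta$ and let $\delta\downarrow0$. If $\zeta<1/2$, all $\mathcal E_i^0$ tend to zero. If $\zeta>1/2$, they all stay bounded away from zero.

*Proof:* At $s=0$, the map (5) is strictly concave with slope $c^2\int f^2$ at the origin. Its largest fixed point is continuous in $c$, and is positive exactly when $c^2\int f^2>1$. The fixed points for $s>0$ decrease to it, locally uniformly in $c$ by Dini's theorem. Monotonicity of $c(1-qr)$ passes to the limit. Hence $\vartheta$ converges to the unique root of (6) formed with these largest fixed points.

If all $q_i$ vanish, then $\vartheta=\delta+\zeta$, which gives the inequality in (a). Conversely, that inequality makes $\delta+\zeta$ the root, with all $q_i=0$.

For $f\equiv1$, the largest fixed point is $q=r=(1-1/c)_+$. This proves (b).

As $c\to\infty$, we have $q,r\to1$, $c(1-r)=r/q\to1$, and $c(1-q)=\int cf/(1+crf)\to1$. Thus $c(1-qr)$ increases to $2$. If $\zeta<1/2$, equation (6) gives $\vartheta\le\delta/(1-2\zeta)\to0$. If $\zeta>1/2$, it keeps $\vartheta$ away from zero. This proves (c). ■

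*Remark 2:* Under stochastic sharing, $(L/L')\mathbf g_n$ is an unbiased version of the full update. At $\mathbf w_n=\mathbf w^\star$, its variance is larger by the factor $(1+\Delta)L/L'$. By (a), perfect privacy requires this factor to reach $(L/K)\max_iP_i(\int f_i^2)^{1/2}$ asymptotically, and this suffices. The price is the same however it is divided between withholding entries and adding noise.

The threshold $2K$ in (c) has a finite-size counterpart for exact consensus. The argument is the standard one for completing a banded low-rank matrix [22].

**Proposition 1:** Assume A1, $\Delta=0$, and $L'=L\ge2K$. Almost surely, the releases and any $K$ consecutive samples among $x_{k,1},\dots,x_{k,T-K+1}$ determine all of these samples.

*Proof:* Fix $1\le t\le T-K+1$. Form the $K\times(K+1)$ matrix with entries $g_{n,n-t'}$, for $t\le n<t+K$ and $t-K\le t'\le t$. It is the product of the square matrix $(e_{k,n})_{n,k}$ and the matrix $(x_{k,t'})_{k,t'}$. The first factor is almost surely invertible, since each row has a density given the previous rows. Every $K\times K$ minor of the second is almost surely nonzero. The kernel of the observed matrix is therefore spanned by a vector $c$ without zero entries, and $\sum_{t'}c_{t'}x_{k,t'}=0$ for every $k$. These recurrences can be solved forward and backward. ■

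## IV. Analysis of a Static Model

We use three standard facts.

**F1** [23], [24]: Let $Y=\sqrt sX+W$, where $X$ has finite moments and $W$ is independent standard Gaussian noise. Let $\Sigma=\operatorname{Cov}(X\mid Y)$. Then $\frac d{ds}I(X;Y)=\frac12\mathrm E\operatorname{trace}\Sigma$ and $\frac d{ds}\mathrm E\Sigma=-\mathrm E[\Sigma^2]$. In particular, $I$ is concave in $s$. The same holds conditionally on other data independent of $W$.

**F2** (Donsker–Varadhan): $\mathrm E_{\mathbb P}F\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathrm E_{\mathbb Q}e^F$. For $\mathbb Q=\mathcal N(m,\Sigma)$, linear $F$ gives $|\mathrm E_{\mathbb P}z-m|^2\le2\|\Sigma\|\,\mathrm{KL}(\mathbb P\|\mathbb Q)$.

**F3** (convexity of KL): After two laws are convolved with $\mathcal N(0,\Delta)$, their relative entropy is at most $\mathsf W_2^2/(2\Delta)$, where $\mathsf W_2$ is their original distance.

Put $p=L'/N$. Assumption A3 gives
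$$1/\Delta=O(1),\qquad Np/\Delta=O(K),\qquad p/\Delta\to0.\tag{8}$$

### A. Model and Perturbation

Fix an integer $\ell$. Constants in this section may depend on it. Take any $N$-regular bipartite graph between *input sites* and *error sites*. Partition each type of site into *blocks* of $\ell$ sites, and write $[v]$ for the block of $v$.

Each site carries a vector $z_v\sim\mathcal N(0,I_K)$. The block vectors $z_V=(z_v)_{v\in V}$ are independent and Gaussian, with covariance $\Gamma$. For error blocks, $\Gamma=I$. For input blocks, the $K$ coordinates are independent, and a coordinate of class $i$ has an $\ell\times\ell$ circulant covariance $\Gamma_i$. Its eigenvalues are $f_i(2\pi j/\ell)$, normalized to have mean one. In this section, (3) and (4) refer to these discrete spectra.

Let $\Lambda$ be diagonal with entry $\sqrt{P_i}$ on class $i$, so that $\langle\Lambda^2\rangle=1$. Each edge $uv$ has an independent Bernoulli$(p)$ variable $b_{uv}$. If $b_{uv}=1$, the edge reveals
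$$G_{uv}=z_u^{\mathrm T}\Lambda z_v/\sqrt K+\mathcal N(0,\Delta).$$

We add a small perturbation. Set
$$\rho=\max(K/N,1/K)^{1/3},\qquad\beta=\rho^2.$$
Draw $\theta$ uniformly from $[\rho/2,\rho]$ and $\gamma$ uniformly from $[0,\rho]$. Give each block an independent uniform mark in $[0,1]$. A block is *pinned* if its mark is at most $\theta$, *deleted* if its mark lies in $(\theta,\rho]$, and *ordinary* otherwise. Let
$$Y_V=(S+\gamma I)^{1/2}z_V+\mathcal N(0,I),$$
where $S$ is diagonal with entries $s_i$ on input blocks and is zero on error blocks.

The data $D$ consist of:

- $\theta$, $\gamma$, and the marks;
- the vectors of the pinned blocks;
- $Y_V$ for every undeleted block;
- $(b_{uv},b_{uv}G_{uv})$ for every edge between undeleted blocks.

A superscript lists additional deleted blocks. Thus $D^V$ is the data with $V$ deleted, and $m_u^V=\mathrm E[z_u\mid D^V]$, while $m_u=\mathrm E[z_u\mid D]$. The record $O_V$ consists of $Y_V$ and the edge data between $V$ and undeleted blocks. It is defined whatever the state of $V$.

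Fix one of the two types. Let $B$ be the set of its blocks with marks in $(\rho,\rho+\beta]$. Unless stated otherwise, $V$ is a uniformly chosen block of this type, $v$ is a uniform site of $V$, and $u$ is a uniform neighbor of $v$. These choices are known in all conditioning and are averaged in all expectations.

**Lemma 2:** The following estimates hold.

(a) $I(z_u;z_V,O_V\mid D^V)\to0$.

(b) $\mathrm E\|\operatorname{Cov}(z_u\mid D^V)\|_F^2=o(K^2)$.

(c) $\mathrm E|m_u-m_u^V|^2+\mathrm E|m_u^V-m_u^{B\cup V}|^2=o(K)$.

*Proof:* The claims are immediate when $[u]$ is pinned or deleted. We therefore condition on $U=[u]$ being ordinary.

(a) Fix $U$ and $\gamma$, and let $\iota(\theta)=I(z_U;D)$ at parameter $\theta$. Conditioning on all other block vectors can only increase this information, because they are independent of $z_U$. The Gaussian channel bound then gives
$$0\le\iota(\theta)\le CK+\ell Np/(2\Delta)\le CK.$$
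Every other block is independently pinned with probability $\theta$ and deleted with probability $\rho-\theta$. Differentiating these probabilities gives
$$\iota'(\theta)=\sum_{V\ne U}I(z_U;z_V,O_V\mid D^V).$$
The average of this sum over $\theta$ is at most $CK/\rho$. Given $u$, each block is chosen as $V$ with probability at most $\ell/N$. The quantity in (a) is thus at most $CK/(\rho N)\to0$.

(b) By F1, the derivative in $\gamma$ of $\mathrm E\operatorname{trace}\operatorname{Cov}(z_u\mid D^V)$ is at most $-\mathrm E\|\operatorname{Cov}(z_u\mid D^V)\|_F^2$. The expected trace lies in $[0,K]$. Averaging over $\gamma$ gives the bound $K/\rho=o(K^2)$.

(c) Let $\mathcal F$ be a $\sigma$-field between those generated by $D^V$ and by $(D^V,z_V,O_V)$. By (a), Pinsker's inequality, and maximal coupling, there is a vector $z_u'$ such that
$$\operatorname{Law}(z_u'\mid\mathcal F)=\operatorname{Law}(z_u\mid D^V),\qquad \Pr(z_u'\ne z_u)\to0.\tag{9}$$
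Both vectors are standard Gaussian, so $\mathrm E|z_u-z_u'|^2=o(K)$ by Cauchy–Schwarz. Taking $\mathcal F=\sigma(D)$ bounds the first term.

For the second term, let $F(\theta)=\mathrm E|z_u-m_u^V|^2\in[0,K]$ at parameter $\theta$. In $D^{B\cup V}$, each remaining block is pinned with probability $\theta$ and deleted with probability at most $\rho-\theta+\beta$. These data can be coupled to contain the data $D^V$ at parameter $\theta-\beta$. By orthogonality, the second term is at most $F(\theta-\beta)-F(\theta)$. Its average over $\theta$ is at most $2K\beta/\rho=o(K)$. ■

### B. Gaussian Approximation at One Block

Let $a_u$ be the projection of $\Lambda m_u^{B\cup V}/\sqrt K$ onto the unit ball. By Jensen's inequality, the mean squared effect of this projection is at most $\mathrm E(|\Lambda z_u|/\sqrt K-1)_+^2\to0$. Lemma 2(c) then gives
$$\mathrm E|a_u-\Lambda m_u/\sqrt K|^2+\mathrm E|a_u-\Lambda m_u^V/\sqrt K|^2\to0.\tag{10}$$

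Define a reference law $\mathbb Q_V$ for $(z_V,O_V)$, depending only on $D^{B\cup V}$. The variables $z_V$, $Y_V$, and $b$ keep their true law, but
$$G_{uv}=a_u^{\mathrm T}z_v+\mathcal N(0,\Delta+1-|a_u|^2),$$
with independent noises. Let $\kappa_V=\mathrm{KL}\big(\operatorname{Law}(z_V,O_V\mid D^V)\,\|\,\mathbb Q_V\big)$.

**Lemma 3:** $\mathrm E\kappa_V=o(K)$.

*Proof:* Reveal $z_V$ and $Y_V$ first, and then the edges at $V$ one by one. Let $\mathcal F$ contain $D^V$ and everything revealed before the edge $uv$. The chain rule and F3 give
$$\mathrm E\kappa_V\le\frac{\ell Np}{2\Delta}\,\mathrm E\,\mathsf W_2^2\Big(\operatorname{Law}\big(z_v^{\mathrm T}\Lambda z_u/\sqrt K\mid\mathcal F\big),\ \mathcal N(a_u^{\mathrm T}z_v,\sigma^2)\Big),$$
where $\sigma^2=1-|a_u|^2$. By (8), it suffices to show that the last expectation tends to zero.

Take $z_u'$ from (9). Both $z_u$ and $z_u'$ are independent of $z_v$, so the two scalar products have bounded fourth moments. We may therefore replace $z_u$ by $z_u'$ at cost $o(1)$. Put
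$$\bar a=\Lambda m_u^V/\sqrt K,\qquad \xi=\Lambda z_u'/\sqrt K-\bar a .$$
By (10), we may also replace the mean $a_u^{\mathrm T}z_v$ by $\bar a^{\mathrm T}z_v$. It remains to compare $\operatorname{Law}(z_v^{\mathrm T}\xi\mid\mathcal F)$ with $\mathcal N(0,\sigma^2)$.

Let $\xi'$ be a conditionally independent copy of $\xi$. Lemma 2(b) gives $\mathrm E(\xi^{\mathrm T}\xi')^2\to0$ and $\mathrm E(\xi^{\mathrm T}\bar a)^2\to0$. Also, $|\xi+\bar a|^2\to1$ in probability. Hence $|\xi|^2-\sigma^2$ and $|\xi-\xi'|^2-2\sigma^2$ tend to zero in probability. The Gaussian vector $z_v$ is independent of $(D^V,\xi,\xi')$. Integrating over it gives, for each real $t$,
$$\mathrm E\Big|\mathrm E[e^{\mathrm itz_v^{\mathrm T}\xi}\mid\mathcal F]-e^{-t^2\sigma^2/2}\Big|^2=\mathrm E\Big[e^{-t^2|\xi-\xi'|^2/2}-2e^{-t^2(|\xi|^2+\sigma^2)/2}+e^{-t^2\sigma^2}\Big]\to0 .$$

The laws with fourth moment at most a given constant form a $\mathsf W_2$-compact set. On this set, $\mathsf W_2$ is uniformly continuous with respect to the Gaussian-weighted $L^2$ distance between characteristic functions. Our conditional fourth moments have bounded expectation. Thus $\mathsf W_2\to0$ in probability, and $\mathrm E\mathsf W_2^4$ is bounded. It follows that $\mathrm E\mathsf W_2^2\to0$. ■

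### C. The Reference Posterior

Let $a_{uv}\in\mathbb R^{\ell K}$ equal $a_u$ in the coordinates of site $v$ and zero elsewhere. Under $\mathbb Q_V$, the posterior of $z_V$ is $\mathcal N(\bar m_V,\Sigma)$, where
$$\Sigma^{-1}=\Gamma^{-1}+S+\gamma I+\sum_{uv}b_{uv}\frac{a_{uv}a_{uv}^{\mathrm T}}{\Delta+1-|a_u|^2}.\tag{11}$$
The sum may include all $\ell N$ edges at $V$, because $a_u=0$ for deleted neighbors. Given $b$, the vector $\bar m_V$ has law $\mathcal N(0,\Gamma-\Sigma)$.

We identify a vector $q$ indexed by classes with the $K\times K$ diagonal matrix having entry $q_i$ on class $i$. For fixed $0\le q^-\le q^+\le1$, define
$$\varepsilon_V=\frac1\ell\sum_{v\in V}\ \sup_{R\in\mathcal R}\frac1N\sum_{u\sim v}\operatorname{dist}\big(a_u^{\mathrm T}Ra_u,\ [\langle R\Lambda^2q^-\rangle,\langle R\Lambda^2q^+\rangle]\big).$$
Let $\Phi$ be $\Phi_{\rm in}$ or $\Phi_{\rm err}$, according to the type of $V$.

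**Lemma 4:** The following hold uniformly in the vectors $a_u$, in $\gamma$, and in the site $v_0\in V$.

(a) There is $h_0>0$ such that, for symmetric $M$ with $\|M\|\le1$ and for $|h|\le h_0$,
$$\log\mathrm E_{\mathbb Q_V}\exp h\big(\bar m_{v_0}^{\mathrm T}M\bar m_{v_0}-\mathrm E_{\mathbb Q_V}\bar m_{v_0}^{\mathrm T}M\bar m_{v_0}\big)\le Ch^2K.$$

(b) For every $R\in\mathcal R$, the number $\mathrm E_{\mathbb Q_V}\bar m_{v_0}^{\mathrm T}R\bar m_{v_0}/K$ is within $C\varepsilon_V+o(1)$ of the interval $[\langle R\Phi(q^-)\rangle,\langle R\Phi(q^+)\rangle]$.

*Proof:* The diagonal site blocks of $\Gamma$ equal $I_K$, so $a_{uv}^{\mathrm T}\Gamma a_{uv}=|a_u|^2$. Adding the term of a vector $a$ to (11) therefore subtracts from $\Sigma$ the rank-one matrix
$$\frac{\Sigma aa^{\mathrm T}\Sigma}{\Delta+1-a^{\mathrm T}(\Gamma-\Sigma)a}.\tag{12}$$
Its denominator is at least $\Delta$, and its norm is at most $C/\Delta$.

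(a) Reveal the $b_{uv}$ one at a time. The martingale differences of $\operatorname{trace}(M\Sigma_{v_0v_0})$ are bounded by $C/\Delta$ and have conditional variance at most $Cp/\Delta^2$. By (8) and $e^x\le1+x+x^2$ for $|x|\le1$, its centered log moment generating function is at most $Ch^2K$ for small $|h|$. Given $b$, the same bound holds for the centered Gaussian quadratic form. Combining the two proves (a).

(b) *Replacement.* Take $q=q^+$. For each edge, draw an independent vector $a_{uv}'$ supported on site $v$. Its entries in class $i$ are $\pm\sqrt{P_iq_i/K}$, with independent fair signs. For $t\in[0,1]$, let each edge independently contribute $a_{uv}$ with probability $p(1-t)$, contribute $a'_{uv}$ with probability $pt$, and otherwise be empty. Each contribution enters (11) with its own squared norm in the denominator. Let $\Sigma^{(uv)}$ be the covariance with edge $uv$ empty.

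By (12), adding $a$ at site $v$ lowers $\operatorname{trace}(R\Sigma_{v_0v_0})$ by $H(a,\Sigma)/\Delta$, where
$$H(a,\Sigma)=\psi\big(a^{\mathrm T}\Sigma_{vv_0}R\Sigma_{v_0v}a,\ a^{\mathrm T}(I-\Sigma_{vv})a\big),\qquad \psi(x,y)=\frac{\Delta x}{\Delta+1-y}.$$
Here $a$ is viewed as a vector in $\mathbb R^K$. Both matrices in these quadratic forms belong to $\mathcal R$. The function $\psi$ is nondecreasing in both arguments and $C$-Lipschitz on $[0,1]^2$. We have
$$\frac d{dt}\mathrm E\langle R\Sigma_{v_0v_0}\rangle=\frac p{K\Delta}\sum_{uv}\mathrm E\big[H(a_{uv},\Sigma^{(uv)})-H(a'_{uv},\Sigma^{(uv)})\big].$$

For $M\in\mathcal R$ independent of $a'$, the form $a'^{\mathrm T}Ma'$ differs from $\langle M\Lambda^2q\rangle$ by $O(K^{-1/2})$ in mean. Make this substitution in the second term. Then replace $\Sigma^{(uv)}$ by $\Sigma$ in both terms, which costs $O(p/\Delta)$ per edge in expectation.

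The matrices now depend on $v$ but not on $u$. The supremum defining $\varepsilon_V$ applies to them even though they are random. Monotonicity of $\psi$ and (8) bound the derivative above by $C\varepsilon_V+o(1)$. Thus $\mathrm E\langle R(I-\Sigma_{v_0v_0})\rangle$ at $t=0$ is at most its value at $t=1$ plus $C\varepsilon_V+o(1)$. Taking $q=q^-$ gives the corresponding lower bound.

*Evaluation at $t=1$.* By sign, permutation, and cyclic symmetry, $\mathrm E\Sigma$ is block diagonal across agents. Each agent of class $i$ has the same $\ell\times\ell$ circulant block $\bar\Sigma_i$. Write its diagonal entry as $1-q_i'$. From (11) and (12),
$$I=\Sigma(\Gamma^{-1}+S+\gamma I)+\sum_{uv}b_{uv}\frac{\Sigma^{(uv)}a'_{uv}a'^{\mathrm T}_{uv}}{\Delta+1-a'^{\mathrm T}_{uv}(\Gamma-\Sigma^{(uv)})a'_{uv}} .$$
The quadratic-form estimate above and the martingale estimate in (a) show that each denominator is within $o(1)$, in mean, of $\Delta+1-\sum_i\pi_iP_iq_iq_i'$. Take expectations, and average the $\ell\times\ell$ diagonal blocks over the agents of class $i$. Each averaged numerator is $O(1/K)$, so (8) makes the total error $o(1)$. We obtain
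$$I_\ell=\bar\Sigma_i\big(\Gamma_i^{-1}+(s_i+P_iq_i/\vartheta)I_\ell\big)+o(1),\qquad \vartheta=\frac K{L'}\Big(\Delta+1-\sum_i\pi_iP_iq_iq_i'\Big),$$
with $\Gamma_i=I_\ell$ and $s_i=0$ for error blocks. The diagonal entries of $(\Gamma_i^{-1}+tI_\ell)^{-1}$ equal $1-\varphi_i(t)$. Every limit point of $q'$ therefore solves (4), and $q'\to\Phi(q)$ by Lemma 1. ■

### D. Convergence of the Posterior Means

Let $\partial o$ be the neighborhood of a uniformly chosen site $o$ of one type. We say that the other type is *confined to* $[q^-,q^+]$ if
$$\mathrm E\sup_{R\in\mathcal R}\frac1N\sum_{v\in\partial o}\operatorname{dist}\big(m_v^{\mathrm T}Rm_v/K,\ [\langle Rq^-\rangle,\langle Rq^+\rangle]\big)\to0.\tag{13}$$

**Lemma 5:** Both types are confined to $[0,1]$. If one type is confined to $[q^-,q^+]$, then the other is confined to $[\Phi(q^-),\Phi(q^+)]$, where $\Phi$ is the map of the latter type.

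*Proof:* We begin with a uniform deviation bound. Suppose vectors $(y_v)_{v\in\mathcal V}$ are independent across blocks under a law $\mathbb Q$, and each satisfies the bound of Lemma 4(a). Put
$$\Psi=\sup_{M=M^{\mathrm T},\ \|M\|\le1}\ \sum_{v\in\mathcal V}\big|y_v^{\mathrm T}My_v-\mathrm E_{\mathbb Q}\,y_v^{\mathrm T}My_v\big|.$$
The sum is a seminorm in $M$. Hence $\Psi$ is at most twice its maximum over a $1/2$-net of size at most $5^{K^2}$. Bound the exponential moment by summing over the net and over the $2^{|\mathcal V|}$ signs, using Hölder's inequality within each block. Then F2 gives, for every law $\mathbb P$ and $0<h\le h_0/\ell$,
$$\mathrm E_{\mathbb P}\Psi\le\frac2h\Big[K^2\log5+|\mathcal V|(\log2+Ch^2K)+\mathrm{KL}(\mathbb P\|\mathbb Q)\Big].\tag{14}$$

*Initial bounds.* For $[0,1]$, the supremum in (13) is convex in $(m_v)$. By Jensen's inequality, we may replace $m_v$ by $z_v$. Apply (14) with $y_v=z_v$, $\mathcal V=\partial o$, and $\mathbb P=\mathbb Q$. Divide by $NK$, let $K\to\infty$, and then let $h\downarrow0$. This proves the first claim.

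*Induction step.* Let $V$ and $B$ belong to the type whose bounds are to be updated. The hypothesis and (10) imply $\mathrm E\varepsilon_V\to0$. Here we use $\Lambda R\Lambda/\max_iP_i\in\mathcal R$ and
$$|y^{\mathrm T}Ry-y'^{\mathrm T}Ry'|\le|y-y'|\,(|y|+|y'|).\tag{15}$$

Let $\mathcal V=\{v\in\partial o:[v]\in B\}$, so that $\mathrm E|\mathcal V|=\beta N$. Neither $\kappa_V$ nor $\varepsilon_V$ depends on the mark of $V$. Regularity of the graph and Lemma 3 give
$$\mathrm E\sum_{v\in\mathcal V}\kappa_{[v]}=o(\beta NK),\qquad \mathrm E\sum_{v\in\mathcal V}\varepsilon_{[v]}=o(\beta N).\tag{16}$$

Condition on $D^B$. Let $\mathbb P$ be the true joint law of the records $O_V$ of the blocks meeting $\mathcal V$. Let $\mathbb Q$ be the product of their reference laws, all of which are determined by $D^B$. Blocks of $B$ are not adjacent to one another, so $D^V$ contains $D^B$ and all the other records. The chain rule and convexity of KL give
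$$\mathrm E\,\mathrm{KL}(\mathbb P\|\mathbb Q)\le\mathrm E\sum_{v\in\mathcal V}\kappa_{[v]}.$$
Apply (14) with $y_v=\bar m_v$. Since $K/(\beta N)\to0$ and $h$ is arbitrary, $\mathrm E\Psi=o(\beta NK)$.

For $V\in B$, we have $D=(D^V,O_V)$. Apply F2 to the true and reference posteriors of $z_V$. The chain rule and (16) give
$$\mathrm E\sum_{v\in\mathcal V}|m_v-\bar m_v|^2=o(\beta NK).$$
Let $d(m_v,R)$ be the distance in (13) for the interval $[\Phi(q^-),\Phi(q^+)]$. The last two estimates, (15), (16), and Lemma 4(b) imply
$$\mathrm E\sup_{R\in\mathcal R}\sum_{v\in\mathcal V}d(m_v,R)=o(\beta N).$$

Finally, the posterior means depend on the marks only through the three states. Given the states and all other randomness, each ordinary block of this type belongs to $B$ with probability $\beta/(1-\rho)\ge\beta$. By Jensen's inequality, the same expected supremum over all ordinary sites of $\partial o$ is $o(N)$. The remaining sites contribute at most $2\rho N$, because $d(m_v,R)\le|m_v|^2/K+1$. This proves (13). ■

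**Theorem 2:** In the static model, the average posterior variance of an input coordinate of class $i$ converges to $1-q_i^{(\ell)}$, where $q^{(\ell)}$ solves (3) with the discrete spectra.

*Proof:* Iterate the continuous monotone map $\Phi_{\rm in}\circ\Phi_{\rm err}$ from $0$ and from $1$. Both sequences converge monotonically to fixed points, which coincide by Lemma 1. After finitely many applications of Lemma 5, the input type is therefore confined to an arbitrarily small interval around $q^{(\ell)}$. In (13), take $R$ to be the projection onto class $i$. This gives $\mathrm E|Rm_v|^2/K\to\pi_iq_i^{(\ell)}$, and orthogonality gives the claim. ■

## V. Privacy Analysis

We now restore the feedback, the stationary inputs, and the fixed number of shared entries. One inequality controls all of these changes.

**Lemma 6:** Let $W$ be a standard Gaussian vector independent of $\Omega$. Let $A$ be a function of $\Omega$, and let each entry of $A'$ be a function of $\Omega$ and the earlier entries of $W$. Then, for $0<\epsilon\le1/2$,
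$$\big|I(\Omega;A+W)-I(\Omega;A'+W)\big|\le\epsilon\,\mathrm E|A|^2+\frac{\mathrm E|A'-A|^2}{2\epsilon}.$$

*Proof:* Call the two informations $I$ and $I'$, and call the last term $\eta$. Write $W=\sqrt{1-\epsilon}\,W_1+\sqrt\epsilon\,W_2$ with independent standard Gaussian vectors. Then $A'+W$ is the sum of $A+\sqrt{1-\epsilon}\,W_1$ and $H=A'-A+\sqrt\epsilon\,W_2$.

By concavity in F1, the first summand carries at most $I/(1-\epsilon)$ information about $\Omega$. Given $(\Omega,W_1)$, the chain rule shows that the expected divergence of $H$ from $\mathcal N(0,\epsilon I)$ is $\eta$. Thus $I(\Omega,W_1;H)\le\eta$, and $I'\le I/(1-\epsilon)+\eta$.

Conversely, adding $A-A'+\sqrt\epsilon\,W_3$ to $A'+W$, with fresh noise $W_3$, produces $A$ in noise of variance $1+\epsilon$. The added vector carries at most $\eta$ information about $(\Omega,W)$. Hence $I/(1+\epsilon)\le I'+\eta$. Both bounds combine with $I\le\mathrm E|A|^2/2$ to give the claim. ■

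*Proof of Theorem 1:* Uniqueness was shown in Lemma 1.

*Coupling.* Fix $\ell$, and let $T'$ be the least multiple of $\ell L$ that is at least $T$. Index both types of sites by $\mathbb Z_{T'}$, with blocks of consecutive sites. Join error site $n$ to input site $n-j$ for each $j\in\mathcal C_n$. By A2, this graph is $N$-regular.

At error site $n$, use the normalized observation noises at time $n$. Generate each true normalized input by filtering white noise with frequency response $\sqrt{f_i}$. Generate its static counterpart by applying $\Gamma_i^{1/2}$ to each block of the same white noise. Their time-averaged mean squared difference is at most some $\epsilon_\ell$, with $\epsilon_\ell\to0$. To see this, approximate $\sqrt{f_i}$ uniformly by a trigonometric polynomial. For its finite impulse response, linear and circular filtering agree except near the ends of the blocks.

Finally, couple each Bernoulli selection with $\mathcal S_n$ so that one contains the other. Their symmetric difference has expected size at most $\sqrt{L'}$.

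*Comparison of the observations.* Normalize all noise variances to one. Place the Gaussian observations of both systems on a common index set, representing an absent observation by pure noise. Condition on the selections, marks, $\theta$, $\gamma$, and coalition data, and let $\Omega$ contain the underlying input and observation-noise sequences. The static observations then have the form $A+W$, and the actual ones have the form $A'+W$, as in Lemma 6. By (8), $\mathrm E|A|^2\le CKT$, with $C$ independent of $\ell$ for large $K$.

There are four contributions to $\mathrm E|A'-A|^2$.

1. *Feedback.* Let $X_n$ be the $K\times N$ matrix of candidate input samples at step $n$. Its rows are independent Gaussian vectors with uniformly bounded covariances, so $\mathrm E\|X_n\|^4\le CN^2$. Write $e_n-\nu_n$ for the vector of the agents' excess errors. The selection $\mathcal S_n$ is independent of this vector and of $X_n$. By Cauchy–Schwarz and A4, the contribution is at most
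$$\frac p{K\Delta}\sum_n\mathrm E\big[\|X_n\|^2|e_n-\nu_n|^2\big]\le C\sum_n\big(\mathrm E|e_n-\nu_n|^4\big)^{1/2}=o(KT).$$

2. *Edges observed in only one system.* Their expected number is $O(T\sqrt{L'}+\rho TL'+\ell LL')$. With the feedback term removed, each has mean signal energy $1/\Delta$. The contribution is $o(KT)$.

3. *Replacement of the inputs by their block versions.* Each input site has at most $L'$ observed edges in expectation. Including the side observations, the contribution is at most $C\epsilon_\ell KT$, with $C$ independent of $\ell$.

4. *Other changes to the side observations.* Deletion, the parameter $\gamma$, and the extra times contribute $O\big((\rho T+\ell L)K\big)=o(KT)$.

Let $J(s)$ be the conditional information $I(\Omega;A'+W)$ divided by $KT$. Define $J_\ell(s)$ in the same way from $A+W$, but also condition on the pinned vectors. This extra conditioning lowers the information by exactly the information between the pinned vectors and $A+W$. Conditioning on the unpinned vectors and using the Gaussian channel bound shows that this is $O(\rho KT)$. Lemma 6 now gives, for each fixed $s$ and all large $\ell$,
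$$\limsup_{K\to\infty}|J(s)-J_\ell(s)|\le C\sqrt{\epsilon_\ell},\tag{17}$$
with $C$ independent of $\ell$.

*Passage to the MSE.* The releases do not depend on the side information, and agents of one class are exchangeable. By F1, both functions are concave in $s_i$, and
$$\frac{\partial J}{\partial s_i}=\frac{\pi_i}2\mathcal E_k,\qquad \frac{\partial J_\ell}{\partial s_i}\to\frac{\pi_i}2\big(1-q_i^{(\ell)}(s)\big).$$
The second relation follows from Theorem 2, since deleted sites form a vanishing fraction.

Let $s^\pm$ be $s$ with its $i$th entry changed by $\pm h$, where $0<h<s_i$. Comparing difference quotients and using (17) gives
$$1-q_i^{(\ell)}(s^+)-\frac{C\sqrt{\epsilon_\ell}}h\le\liminf\mathcal E_k\le\limsup\mathcal E_k\le1-q_i^{(\ell)}(s^-)+\frac{C\sqrt{\epsilon_\ell}}h .$$
The discrete versions of $\varphi_i$ converge locally uniformly to $\varphi_i$. Uniqueness and compactness therefore show that $q^{(\ell)}(s)\to q(s)$ and that $q(s)$ is continuous. Letting $\ell\to\infty$ and then $h\downarrow0$ completes the proof. ■

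## VI. Numerical Illustration

The table evaluates (7) for identical agents with white inputs. Its entries are values of the limiting formula, not simulation results.

| $L'/K$ | 1 | 1.5 | 2 | 4 | 8 |
|---|---|---|---|---|---|
| $\Delta=0.01$ | 1 | 0.519 | 0.100 | 0.005 | 0.002 |
| $\Delta=1$ | 1 | 1 | 1 | 0.414 | 0.162 |
| $\Delta=5$ | 1 | 1 | 1 | 1 | 0.742 |

With little noise, privacy is perfect up to about one released entry per honest agent and falls almost linearly until two. At a fixed noise level, sharing fewer entries never lowers this measure of privacy. This does not conflict with the opposite trend reported in [6], which concerns the messages inside a single run of consensus.

## VII. Conclusions

We determined the limiting MSE with which an HBC adversary can estimate stationary Gaussian input signals from all the noisy, partially shared aggregates of a distributed learning system. For linear regression with many agents, long filters, and vanishing excess error, the tradeoff between communication, injected noise, and input privacy reduces to system (3). Under stochastic sharing, perfect privacy has an explicit threshold, and weak noise ceases to protect the inputs once more than two entries per honest agent are released.

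Theorem 1 does not cover exactly zero noise, nonvanishing excess error, or deterministic schedules with $L'$ comparable to $K$. Whether an efficient estimator attains the limiting error also remains open.

## References

[1] Y. Mo and R. M. Murray, "Privacy preserving average consensus," *IEEE Trans. Autom. Control*, 2017.

[2] Y. Wang, "Privacy-preserving average consensus via state decomposition," *IEEE Trans. Autom. Control*, 2019.

[3] K. Bonawitz *et al.*, "Practical secure aggregation for privacy-preserving machine learning," in *Proc. ACM CCS*, 2017.

[4] M. Godavarti and A. O. Hero, "Partial update LMS algorithms," *IEEE Trans. Signal Process.*, 2005.

[5] R. Arablouei, S. Werner, Y.-F. Huang and K. Doğançay, "Distributed least mean-square estimation with partial diffusion," *IEEE Trans. Signal Process.*, vol. 62, no. 2, pp. 472–484.

[6] V. C. Gogineni, A. Moradi, N. K. D. Venkategowda and S. Werner, "Communication-efficient and privacy-aware distributed learning," *IEEE Trans. Signal Inf. Process. Netw.*, 2023.

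[7] Q. Li, J. S. Gundersen, R. Heusdens and M. G. Christensen, "Privacy-preserving distributed processing: Metrics, bounds and algorithms," *IEEE Trans. Inf. Forensics Security*, 2021.

[8] A. R. Elkordy, J. Zhang, Y. H. Ezzeldin, K. Psounis and S. Avestimehr, "How much privacy does federated learning with secure aggregation guarantee?" arXiv:2208.02304.

[9] M. Lam, G.-Y. Wei, D. Brooks, V. J. Reddi and M. Mitzenmacher, "Gradient disaggregation: Breaking privacy in federated learning by reconstructing the user participant matrix," arXiv:2106.06089.

[10] "TS-Inverse: A gradient inversion attack tailored for federated time series forecasting models," arXiv:2503.20952.

[11] W.-N. Chen *et al.*, "Improved communication-privacy trade-offs in $L_2$ mean estimation under streaming differential privacy," arXiv:2405.02341.

[12] Y. Kabashima, F. Krzakala, M. Mézard, A. Sakata and L. Zdeborová, "Phase transitions and sample complexity in Bayes-optimal matrix factorization," *IEEE Trans. Inf. Theory*, 2016.

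[13] A. Maillard, F. Krzakala, M. Mézard and L. Zdeborová, "Perturbative construction of mean-field equations in extensive-rank matrix factorization and denoising," arXiv:2110.08775.

[14] L. Miolane, "Fundamental limits of low-rank matrix estimation: The non-symmetric case," arXiv:1702.00473.

[15] J. Barbier, J. Ko and A. A. Rahman, "A multiscale cavity method for sublinear-rank symmetric matrix factorization," arXiv:2403.07189.

[16] F. Pourkamali, J. Barbier and N. Macris, "Matrix inference in growing rank regimes," arXiv:2306.01412.

[17] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, 2008.

[18] A. Coja-Oghlan, F. Krzakala, W. Perkins and L. Zdeborová, "Information-theoretic thresholds from the cavity method," *Adv. Math.*, 2018.

[19] P. Diaconis and D. Freedman, "Asymptotics of graphical projection pursuit," *Ann. Statist.*, 1984.

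[20] G. Reeves, "Conditional central limit theorems for Gaussian projections," in *Proc. IEEE ISIT*, 2017.

[21] J. W. Silverstein and Z. D. Bai, "On the empirical distribution of eigenvalues of a class of large dimensional random matrices," *J. Multivariate Anal.*, 1995.

[22] H. J. Woerdeman, "Minimal rank completions of partial banded matrices," *Linear Multilinear Algebra*, 1993.

[23] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[24] M. Payaró and D. P. Palomar, "Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, 2009.
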